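# Coarse Tests First: A Sharp Threshold for the Order of Fidelities in Noisy Prototype Search

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm that evaluates prototypes one at a time must decide how precise each test should be. We ask when an optimal test plan can lower its fidelity, and whether it can change direction along the way. **Methodology and Results:** We study $N\ge2$ independent prototypes with a common normal prior (mean $\mu$, standard deviation $\sigma$). Each is tested at most once, with normal noise, and the cost of fidelity need not be monotone or convex. For plans fixed in advance we find an exact threshold $\zeta$, which depends only on $N$ and $\mu/\sigma$. It is zero if $\mu\le0$ and of order $1/N$ otherwise. If the first test of an optimal plan has a reservation price of at least $\mu+\sigma\zeta$, fidelity never falls. If that price is at most $\mu$, fidelity never rises. At every price in between, each of the $2^{N-1}$ sequences of rises and falls is the pattern of the unique optimal plan for some increasing cost function. We also solve the problem in which fidelity is chosen dynamically, for every $N$. **Managerial Insights:** In this setting, a planned fall in fidelity signals that testing adds little. With ten prototypes, it cannot be optimal once some plan earns $0.133\sigma$ more than the prior mean.

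**Keywords:** prototyping, test fidelity, Pandora's box, monotone policies

## 1 Introduction

Designers have long debated whether rough evaluations should come before careful ones (Rudd et al., 1996). Bhaskaran and Erat (2024), henceforth BE, bring this debate into the search model of Weitzman (1979). Their firm chooses a fidelity for each prototype and then tests in decreasing order of reservation price. Their Proposition 4 says that fidelity rises if reservation prices decrease with fidelity, and falls if they increase with it.

That argument sorts a given list of tests. It leaves open which lists a firm would buy. Its hypothesis also fails whenever an intermediate fidelity has the highest reservation price. Sorting can then interleave coarse and fine tests, so it is not clear that an optimal plan has any direction.

### Planning a Test Cycle: An Illustrative Example

A team has ten candidate interfaces, with $\mu=\sigma=1$. It can buy any fidelity $\tau\in[0.2,5]$ at cost $0.1\tau$, the cost function in BE's examples. The reservation price peaks at $\tau\approx1.07$, so BE's proposition does not apply. Using that fidelity throughout earns about $1.49$.

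Our results need only this last number. Because it exceeds $1.133$, fidelity never falls in an optimal plan. The same conclusion would hold for any other cost function under which some plan earns that much. Here fidelity in fact rises at every step, and it stays between about $1.07$ and $1.23$.

The example prompts two questions:

1. How valuable can testing be if the optimal plan ever lowers its fidelity?
2. Can an optimal plan change direction, and if so how often?

We answer both exactly for ex-ante identical normal prototypes. Theorem 1 gives two regions in which optimal plans are monotone for every cost function. Theorem 2 shows that every pattern of rises and falls occurs at every point between these regions, so neither can be enlarged. Proposition 1 converts this into a sharp bound on profit.

Related work is reviewed in §2, and the model is set out in §3. The main results are in §4. In §5 we treat dynamic fidelity and the choice made by a testing platform, and §6 concludes. All proofs are in the Technical Appendix.

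## 2 Review of Related Literature

### 2.1 Fidelity in product development

Loch et al. (2001) study imperfect tests of given accuracy. Thomke and Bell (2001) optimize the timing and fidelity of tests of a single evolving design. The closest work is BE, whose model we adopt. Besides the sequencing result above, they analyze dynamic fidelity for two prototypes and a platform's choice of fidelity. Our references to their results use the version of November 6, 2024.

### 2.2 Search with a choice of inspection

We use the capped-value formula for Weitzman's problem (Kleinberg et al., 2016). Choosing a set of risky options is the subject of Chade and Smith (2006). Chawla et al. (2024) give approximation guarantees when each alternative can be inspected in several ways. Chawla et al. (2026) study the pricing of fixed inspections, and Sonal et al. (2026) study how far ahead a searcher should plan. We know of no earlier result that characterizes the order of precisions in an optimal plan for general costs.

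Deadline and fallback effects are familiar when the searcher chooses an *intensity* (Benhabib and Bull, 1983; Morgan, 1983; Lee and Li, 2022), and parts of Theorem 3 are their counterparts for fidelity. Fidelity differs because it rotates the distribution of posterior means about the prior mean (Johnson and Myatt, 2006). These effects can therefore change sign, and our main task is to find where they do.

Four other ideas are borrowed. Claim 1 is a variation-diminishing argument (Karlin, 1968). Theorem 3 differentiates the value in the outside option, following Whittle (1980). The upper bound in Proposition 3 is the threshold argument of Samuel-Cahn (1984). The distortion in Proposition 4 is of the kind identified by Spence (1975).

## 3 Model of Planned Experimentation

There are $N\ge2$ prototypes with independent normal values, each with mean $\mu$ and variance $\sigma^2$. A test of fidelity $\tau$ reveals a prototype's value plus independent normal noise of variance $1/\tau^2$. The menu of fidelities is a compact subset of $(0,\infty]$, possibly finite, and the cost $w(\tau)$ is positive and continuous. Each prototype is tested at most once. The firm launches one tested prototype or takes an outside option of $0$.

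We measure values from $\mu$ in units of $\sigma$, so the outside option is $y=-\mu/\sigma$. After a test, the posterior mean is distributed as $Z/\theta$, where $Z$ is standard normal and
$$\theta=\sqrt{1+1/(\sigma\tau)^2}\ \ge 1 .$$
**A finer test has a smaller $\theta$.** Write $\phi$ and $\Phi$ for the standard normal density and cdf, and let $\bar\Phi=1-\Phi$. The net gain from testing against a sure value $t$ is
$$g_\tau(t)=E\,(Z/\theta-t)^+-w(\tau)/\sigma .$$
Its root $r(\tau)$ is the standardized reservation price. Let $r^*=\max_\tau r(\tau)$. We assume $r^*>y$, since otherwise no test is worth running.

A *plan* assigns a fidelity to each prototype before testing starts, after which the firm orders and stops optimally. We label the tests so that $r_1\ge\dots\ge r_N$, breaking ties arbitrarily. By Weitzman (1979), this is the order of testing. By Kleinberg et al. (2016), expected profit is $\mu+\sigma V$, where
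$$V=E\max\{y,\kappa_1,\dots,\kappa_N\},\qquad \kappa_k=\min\{Z_k/\theta_k,\ r_k\},\tag{1}$$
and the $Z_k$ are independent standard normals. A plan is *optimal* if it maximizes $V$. Optimal plans exist by compactness.

## 4 Structural Properties of Optimal Plans

### 4.1 The Direction of Fidelity

For $y<0$, let $\zeta=\zeta_N(y)$ be the positive solution of
$$\int_y^{\zeta}t\,\Phi(t)^{N-1}\phi(t)\,dt=0. \tag{2}$$
It exists and is unique, because the integral is negative at $0$, increasing afterwards, and positive at $-y$. In words, the best of $N$ standard normal draws has mean zero when conditioned to lie between $y$ and $\zeta$. For $y\ge0$, set $\zeta=0$.

**Theorem 1.** *For every menu and cost function, every optimal plan satisfies the following.*

*(A) If $r_1\ge\zeta$, then $\tau_1\le\tau_2\le\dots\le\tau_N$. This case always applies when $\mu\le0$.*

*(B) If $r_1\le0$, then $\tau_1\ge\tau_2\ge\dots\ge\tau_N$.*

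To see the forces involved, compare two tests with the same reservation price. The finer one spreads the posterior mean more widely and costs more. It is the better test when the rival it must beat tends to lie above the prior mean. In that case a late coarse test should be replaced by a copy of an earlier fine one.

The difficulty is that (A) restricts only the first test. Later tests can have reservation prices well below $\zeta$, and their rivals depend on the whole plan. The proof shows that optimality carries the condition from the first test to all the others.

Between the two cases, the direction is unrestricted.

**Theorem 2.** *Let $\mu>0$ and $0<\rho<\zeta$, and prescribe any sequence of $N-1$ rises and falls. There is a menu of $N$ fidelities, with positive and strictly increasing costs, whose unique optimal plan has $r_1=\rho$ and rises and falls as prescribed.*

In particular, fidelity can reverse direction at every step, although the prototypes are identical. Near the boundary between the two regimes, a coarse test makes a fine test more attractive, and conversely. The firm buys both kinds, and small differences in cost then decide how they are interleaved.

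The next result restates the threshold in terms of profit. For $y<0$, define
$$v=\zeta-\int_y^\zeta\Phi(t)^N\,dt .$$

**Proposition 1.** *Let $\mu>0$.*

*(i) If some plan earns at least $\mu+\sigma v$, then fidelity is nondecreasing in every optimal plan. No smaller constant than $v$ has this property for all menus and costs.*

*(ii) We have $v<\zeta\le\Phi^{-1}(e^{1/N}/2)$. For fixed $y$, $N\zeta\to\sqrt{\pi/2}$ as $N\to\infty$.*

The bound in (ii) is below $0.133$ when $N=10$. Part (i) can be checked with any convenient plan, so the firm can learn the direction of the optimum without computing it.

### 4.2 The Range and Value of a Rising Plan

Let $\tau^{L}$ be any maximizer of $r(\tau)$, which is the best fidelity for an unlimited supply of prototypes. Let $\tau^{U}$ be any maximizer of $g_\tau(0)$, which is the best single test against a rival worth exactly $\mu$.

**Proposition 2.** *In case (A) of Theorem 1, $\tau^L\le\tau_1\le\dots\le\tau_N\le\tau^U$. If the menu is an interval and $w$ is differentiable, no interior fidelity is used twice.*

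With smooth costs and interior choices, fidelity therefore rises strictly. The gain over a constant fidelity can be substantial. Let $V^{\rm opt}$ be the optimal value, and let $V^{\rm con}$ be the best value among constant plans.

**Proposition 3.** *For every menu, $V^{\rm opt}-y\le2(V^{\rm con}-y)$. For each $\mu<0$, the ratio $(V^{\rm opt}-y)/(V^{\rm con}-y)$ comes arbitrarily close to $2$ for suitable $N$ and two-test menus.*

## 5 Extensions

### 5.1 Choosing Fidelity Dynamically

Now let the firm choose each fidelity after seeing the earlier results. The state consists of the number $n$ of untested prototypes and the best available value $y$, which is either the outside option or a posterior mean. With $V_0(y)=y$,
$$V_n(y)=\max\Big\{y,\ \max_\tau\big[E\,V_{n-1}(\max\{y,Z/\theta\})-w(\tau)/\sigma\big]\Big\}.$$
Let $\tau_n(y)$ be any maximizer, and let $\theta_n(y)$ be the corresponding $\theta$.

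**Theorem 3.** *For $n\ge1$, stopping is optimal if and only if $y\ge r^*$. For $y<r^*$ the following hold.*

*(i) $V_n(y)=r^*-\int_y^{r^*}\prod_{k=1}^n\Phi(\theta_k(t)\,t)\,dt$.*

*(ii) $\tau_n(y)$ is nondecreasing in $y$ on $y\le0$ and nonincreasing on $y\ge0$.*

*(iii) If $y\ge0$, then $\tau_n(y)$ is nonincreasing in $n$. If $r^*\le0$, it is nondecreasing in $n$.*

*(iv) If $n\ge2$ and $r^*\ge\zeta_n(y)$, then $\tau_n(y)\ge\tau^L$.*

Part (ii) extends to every $n$ the single peak that BE describe for two prototypes. Once the firm holds an option at least as good as the prior mean, each unsuccessful test weakly raises the next fidelity. Fidelity can then fall only after a new best result.

### 5.2 The Platform's Choice of Fidelity

BE also consider a platform that bears the cost $w(\tau)$ and charges per test to a client with unlimited prototypes. By their Proposition 8, it offers a maximizer of $\sigma\phi(0)/\theta-w(\tau)$. They show that the efficient fidelity maximizes the reservation price. These two choices are exactly $\tau^U$ and $\tau^L$.

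**Proposition 4.** *If $r^*\ne0$, then $\tau^L\le\tau^U$. The inequality is strict if the menu is an interval, $w$ is differentiable, and either choice is interior.*

The platform thus weakly over-provides fidelity. This reverses the comparison that the cited version of BE reads from its Figure 7. For $\sigma=1$ and $w=0.1\tau$, the platform offers about $1.23$, whereas about $1.07$ is efficient. The platform's fee drives the client's reservation price down to $\mu$, which is where additional precision is worth the most.

## 6 Discussion & Conclusions

Table 1 summarizes our answer for plans fixed in advance.

| Reservation price of the first test | Fidelity in an optimal plan |
|---|---|
| At most $\mu$ | Never rises |
| Strictly between $\mu$ and $\mu+\sigma\zeta$ | Any sequence of rises and falls can occur |
| At least $\mu+\sigma\zeta$ | Never falls |

*Table 1: Direction of fidelity for identical normal prototypes*

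BE's observation that both directions can be optimal survives, but the two directions are far from symmetric. Falling fidelity is confined to settings in which optimal profit exceeds the prior mean by at most $O(\sigma/N)$.

The analysis has limits. It relies on a common normal prior and on one test per prototype. The menus in Theorem 2 have nearly tied reservation prices, and we do not claim that repeated reversals arise under familiar smooth costs. Finally, Theorem 3 does not rank fidelities across $n$ when $y<0<r^*$.

# Technical Appendix

## Proof of Theorem 1

The cdf of $\kappa_k$ is $F_k(t)=\Phi(\theta_kt)$ for $t<r_k$, and $F_k(t)=1$ otherwise. By (1), $V=y+\int_y^\infty(1-\prod_kF_k)\,dt$. Put
$$H_j(t)=1_{\{t\ge y\}}\prod_{k\ne j}F_k(t).$$
Replacing test $j$ by a test whose capped value has cdf $F$ changes $V$ by
$$\int H_j\,(F_j-F)\,dt. \tag{A.1}$$
In an optimal plan, $r_j>y$ for every $j$. Otherwise $F_j=1$ on $[y,\infty)$, and a test with reservation price $r^*$ would be a strict improvement.

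For a bounded, nonnegative, nondecreasing $H$ that vanishes below $y$, define
$$J_{H,a}(x)=\int_{-\infty}^aH(t)\,t\,\phi(xt)\,dt .$$
Suppose the replacement test has parameters $(\theta,r)$, and let $r_j\le a\le r$. Then (A.1) is at least
$$\int_{-\infty}^aH_j(t)\,[\Phi(\theta_jt)-\Phi(\theta t)]\,dt=\int_\theta^{\theta_j}J_{H_j,a}(x)\,dx. \tag{A.2}$$

**Claim 1.** *Let $a>0$, and suppose $H(t)>H(-t)$ on a subset of $(0,a)$ of positive measure. Then $e^{x^2a^2/2}J_{H,a}(x)$ is strictly increasing in $x\ge0$.*

*Proof.* Let $K(t)=H(t)1_{\{t<a\}}-H(-t)$. The function in question equals
$$\phi(0)\int_0^\infty K(t)\,t\,e^{x^2(a^2-t^2)/2}\,dt .$$
We have $K\ge0$ on $(0,a)$ and $K\le0$ on $(a,\infty)$. Hence the integrand is nondecreasing in $x$ at every $t$, and strictly increasing where $K>0$. ∎

Call $H$ *favorable* if $tH(t)\ge t\,\Phi(t)^{N-1}1_{\{t\ge y\}}$ for almost every $t$. For $\theta\ge1$ we have $t\Phi(\theta t)\ge t\Phi(t)$. Hence $H_j$ is favorable whenever all the $r_k$ are positive.

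**Claim 2.** *If $H$ is favorable, $a\ge\zeta$ and $a>y$, then $J_{H,a}(1)\ge0$, and $J_{H,a}(x)>0$ for all $x>1$.*

*Proof.* The first statement follows from (2) if $y<0$, and is immediate if $y\ge0$. Favorability gives $H(t)>H(-t)$ for almost every $t>\max\{y,0\}$. Claim 1 then gives the second statement. ∎

The next claim is what carries the condition from the first test to the later ones.

**Claim 3.** *Let $G$ be bounded, nonnegative and nondecreasing, vanish below $y$, and have $G(0)>0$. Let $1\le\gamma\le\theta$ and $0<a<b$. Suppose that*
$$\int_{-\infty}^bG(t)\Phi(t)\,t\phi(t)\,dt\ge0\qquad\text{and}\qquad\int_{-\infty}^aG(t)\Phi(\theta t)\,t\phi(t)\,dt\le0. \tag{A.3}$$
*Then, with $u(t)=\Phi(\theta t)-\Phi(\gamma t)$,*
$$\Gamma:=\int_a^bG(t)\Phi(\theta t)\bar\Phi(\theta t)\,dt-\int_{-\infty}^aG(t)\Phi(\theta t)u(t)\,dt>0 .$$

*Proof.* **Case $\theta b\le1$.** Set $\lambda=\theta/3$. Write $u(t)=(\theta-\gamma-d(t))\,t\phi(t)$, where
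$$0\le d(t)=\int_\gamma^\theta\big(1-e^{-(x^2-1)t^2/2}\big)dx\le\frac{t^2}{2}\cdot\frac{\theta^3-3\theta+2}{3}\le\lambda(\theta^2-1)\frac{t^2}2 .$$
The ratio $\Phi/\phi$ is increasing. So for $t<0$,
$$\Phi(t)/\Phi(\theta t)\ge e^{(\theta^2-1)t^2/2}\ge1+d(t)/\lambda .$$
For $t>0$ we have $\Phi(t)/\Phi(\theta t)\le1$. Thus $(\lambda+d(t))\Phi(\theta t)\,t\ge\lambda\Phi(t)\,t$ for all $t$, which rearranges to
$$-\Phi(\theta t)u(t)\ge\lambda\Phi(t)\,t\phi(t)-(\lambda+\theta-\gamma)\Phi(\theta t)\,t\phi(t). \tag{A.4}$$
For $a<t<b$ we have $\theta t\le1$, so
$$\lambda t\phi(t)\le\phi(0)/3<0.134<0.158<\bar\Phi(1)\le\bar\Phi(\theta t).$$
Therefore $\Phi(\theta t)\bar\Phi(\theta t)>\lambda\Phi(t)\,t\phi(t)$ on $(a,b)$. Integrate this against $G$ over $(a,b)$, and integrate (A.4) against $G$ over $(-\infty,a)$. Adding the two and using (A.3) gives $\Gamma>0$.

**Case $\theta b>1$.** Apply Claim 1 to $H(t)=G(t)\Phi(\theta t)$, comparing $x=0$ with $x=1$. The second inequality in (A.3) gives $\int_{-\infty}^aG(t)\Phi(\theta t)\,t\,dt\le0$. With $\alpha=\theta a$ and $\tilde G(t)=G(t/\theta)$, this reads
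$$\int_{-\infty}^\alpha\tilde G(t)\Phi(t)\,t\,dt\le0. \tag{A.5}$$
Since $\tilde G(t)\,t\ge G(0)\,t$, it follows that
$$2\int_{-\infty}^\alpha t\Phi(t)\,dt=(\alpha^2-1)\Phi(\alpha)+\alpha\phi(\alpha)\le0 .$$
This expression increases for $\alpha>0$ and exceeds $0.013$ at $\alpha=0.85$. Hence $\alpha<0.85$.

Let $\eta=\gamma/\theta$, and define
$$e(t)=(1-\eta)\phi(0)\,t-[\Phi(t)-\Phi(\eta t)]=\int_\eta^1t\,[\phi(0)-\phi(xt)]\,dx .$$
Then $e(t)$ has the sign of $t$, and $|e(t)|\le\phi(0)|t|-\tfrac12+\bar\Phi(|t|)$. Changing variables in $\Gamma$ and using (A.5),
$$\theta\,\Gamma\ge\int_\alpha^{\theta b}\tilde G\,\Phi\bar\Phi\,dt+\int_{-\infty}^\alpha\tilde G\,\Phi\,e\,dt .$$
The first integral is at least $0.15\,\Phi(1)\bar\Phi(1)\,G(0)>0.020\,G(0)$. The second is at least
$$-G(0)\int_0^\infty\bar\Phi(t)\Big[\phi(0)t-\tfrac12+\bar\Phi(t)\Big]dt=-G(0)\Big[\tfrac34\phi(0)-\tfrac1{2\sqrt\pi}\Big]>-0.018\,G(0).$$
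Here we used the integrals over $(0,\infty)$: $\int t\bar\Phi=\frac14$, $\int\bar\Phi=\phi(0)$, and $\int\bar\Phi^2=\phi(0)-\frac1{2\sqrt\pi}$. Hence $\Gamma>0$. ∎

**Part (A).** We first show that every test in the plan satisfies
$$r_j>0\qquad\text{and}\qquad J_{H_j,r_j}(1)\ge0. \tag{A.6}$$
If $y\ge0$, this is immediate from $r_j>y$. So let $y<0$, and put $b=r_1\ge\zeta$.

*Step 1: $r_N>0$.* Suppose $r_N\le0$, and replace test $N$ by a copy of test 1. We claim that on $(y,b)$, apart from $t=0$,
$$H_N(t)\,[F_N(t)-\Phi(\theta_1t)]\ge\Phi(t)^{N-1}\big[1_{\{t>0\}}-\Phi(\theta_1t)\big].$$
There are three ranges to check:

- For $t>0$, we have $F_N=1$ and $H_N\ge\Phi^{N-1}$.
- For $r_N\le t<0$, the left side is nonnegative and the right side is negative.
- For $t<r_N$, we have $F_N\ge0$ and $H_N=\prod_{k<N}\Phi(\theta_kt)\le\Phi^{N-1}$.

The bracket on the right equals $\int_{\theta_1}^\infty t\phi(xt)\,dx$. So the gain (A.1) is at least $\int_{\theta_1}^\infty J_{H,b}(x)\,dx$, where $H=\Phi^{N-1}1_{\{t\ge y\}}$. This is positive by Claim 2, contradicting optimality.

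It follows that every $H_j$ is favorable, and Claim 2 gives (A.6) for $j=1$.

*Step 2: $\theta_j\le\theta_1$ for all $j$.* Otherwise replace test $j$ by a copy of test 1. By (A.2) with $a=b$ and Claim 2, the gain is positive.

*Step 3: (A.6) holds for $j\ge2$.* Suppose $J_{H_j,r_j}(1)<0$. Claim 2 gives $J_{H_j,b}(1)\ge0$, so $r_j<b$. Apply Claim 3 with
$$a=r_j,\qquad\theta=\theta_1,\qquad\gamma=\theta_j,\qquad G=1_{\{t\ge y\}}\prod_{k\ne1,j}F_k .$$
The function $G\Phi$ is favorable, which gives the first inequality in (A.3). The second holds because $H_j(t)=G(t)\Phi(\theta_1t)$ for $t<b$. The quantity $\Gamma$ is exactly the gain (A.1) from replacing test $j$ by a copy of test 1. So $\Gamma>0$ contradicts optimality, and (A.6) is proved.

By (A.6) and Claim 1,
$$J_{H_j,r_j}(x)>0\qquad\text{for all }x>1\text{ and all }j. \tag{A.7}$$
If $i<j$ and $\theta_i<\theta_j$, replace test $j$ by a copy of test $i$. By (A.2) with $a=r_j$ and (A.7), the gain is positive. Hence $\theta_1\ge\dots\ge\theta_N$.

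**Part (B).** Here $y<r_j\le0$, so $J_{H_j,r_j}(x)<0$ for all $x$. If $i<j$ and $\theta_i>\theta_j$, replacing test $j$ by a copy of test $i$ yields a positive gain, again by (A.2) with $a=r_j$. ∎

## Proof of Theorem 2

We specify each test by a pair $(\theta,r)$ with $\theta>1$. This pair determines its fidelity and its cost $\sigma E(Z/\theta-r)^+>0$. Define
$$I(\theta_1,\dots,\theta_N)=\int_y^\rho\prod_k\Phi(\theta_kt)\,dt .$$
If $\rho\ge r_1\ge\dots\ge r_N>y$, telescoping $\prod_kF_k(t)-\prod_k\Phi(\theta_kt)$ gives
$$V=\rho-I(\theta_1,\dots,\theta_N)-\sum_i\int_{r_i}^\rho\bar\Phi(\theta_it)\prod_{l<i}\Phi(\theta_lt)\,dt. \tag{A.8}$$

*Step 1: a point of indifference.* Let $L(\theta)=\int_y^\rho\Phi(\theta t)^{N-1}\,t\phi(\theta t)\,dt$. Since $\rho<\zeta$, we have $L(1)<0$. As $\theta\to\infty$, $\theta^2L(\theta)\to\int_{\mathbb R}t\,\Phi^{N-1}\phi\,dt>0$. Let $\theta_0>1$ be the smallest root of $L$ above $1$.

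At $(\theta_0,\dots,\theta_0)$ the gradient of $I$ vanishes. Its Hessian has diagonal entries $A$ and off-diagonal entries $B$, where
$$A=\int_y^\rho\Phi(\theta_0t)^{N-1}t^2\phi'(\theta_0t)\,dt,\qquad B=\int_y^\rho\Phi(\theta_0t)^{N-2}t^2\phi(\theta_0t)^2\,dt .$$
Strict log-concavity of $\Phi$ gives $A<B$. For $H(t)=\Phi(\theta_0t)^{N-1}1_{\{t\ge y\}}$, we have $J_{H,\rho}(\theta_0)=0$ and $J_{H,\rho}'(\theta_0)=A$. So Claim 1 gives $A\ge0$.

*Step 2: two types of test.* Call position $k\ge2$ *fine* if the prescribed step into it is a rise, and *coarse* otherwise. Give position 1 the type opposite to that of position 2. The number $m$ of fine positions then satisfies $1\le m\le N-1$.

Put $a_k=-(N-m)$ at fine positions and $a_k=m$ at coarse ones. Consider the two tests $(\theta_0+\varepsilon a_k,\rho)$. For any plan built from them, $V=\rho-I$, and
$$I=I(\theta_0,\dots,\theta_0)+\frac{\varepsilon^2}2\Big[B\Big(\sum a\Big)^2-(B-A)\sum a^2\Big]+o(\varepsilon^2),$$
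where the sums run over the tests in the plan. For a plan with $m+n$ fine tests, the bracket exceeds its value at $n=0$ by
$$Bn^2N^2-(B-A)\,nN(N-2m).$$
This is positive for every integer $n\ne0$, because $0<B-A\le B$ and $|N-2m|<N$. So for small $\varepsilon$, the plans with exactly $m$ fine tests are strictly the best. Call these plans *balanced*.

At a balanced plan,
$$p_k:=-\partial I/\partial\theta_k=\varepsilon(B-A)a_k+o(\varepsilon).$$
This derivative depends only on the type of the test. For small $\varepsilon$ it is negative for fine tests and positive for coarse ones.

*Step 3: fixing the order.* Let $q=\Phi(\theta_0\rho)$, $x_1=0$, and $x_{k+1}=x_k+(1-q)q^{k-1/2}$. The menu consists of the $N$ tests
$$\big(\theta_0+\varepsilon a_k+\delta x_k/p_k,\ \ \rho-\delta(k-1)\big),\qquad k=1,\dots,N.$$
A plan is now a list $k_1\le\dots\le k_N$ of menu items. For fixed small $\varepsilon$ and sufficiently small $\delta>0$, only balanced plans can be optimal. By (A.8), a balanced plan has value
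$$\text{const}+\delta\sum_i\big[x_{k_i}-\omega_i\,(k_i-1)\big]+o(\delta),\qquad\omega_i=(1-q)q^{i-1}+O(\varepsilon).$$
The $O(\varepsilon)$ term is uniform over the finitely many plans.

The increment of $x_k-(1-q)q^{i-1}(k-1)$ from $k$ to $k+1$ is $(1-q)(q^{k-1/2}-q^{i-1})$. It is positive for $k<i$ and negative for $k\ge i$, so this expression is uniquely maximized at $k=i$. The plan $(1,\dots,N)$ is balanced. Choosing first $\varepsilon$ and then $\delta$ small enough therefore makes it the unique optimal plan, and it has $r_1=\rho$.

By the signs of the $p_k$, each fine test is finer than every earlier test, and each coarse test is coarser than every earlier test. The plan thus has the prescribed pattern.

It remains to check the costs. With $Y_j=\max\{y,\max_{k\ne j}\kappa_k\}$, we have
$$V=E\,Y_j+E\big[g_{\tau_j}(Y_j)^+\big]. \tag{A.9}$$
A finer test that costs no more has a pointwise larger $g$, so substituting it would not reduce $V$. The unique optimal plan uses every menu item. Costs must therefore increase strictly with fidelity. ∎

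## Proof of Proposition 1

(i) If fidelity falls somewhere in an optimal plan, then $r_1<\zeta$ by Theorem 1. Raising every cap in (1) to $\zeta$ gives
$$V<\zeta-\int_y^\zeta\prod_k\Phi(\theta_kt)\,dt .$$
The derivative of this integral in $\theta_k$ is $J_{H,\zeta}(\theta_k)$, where $H=1_{\{t\ge y\}}\prod_{l\ne k}\Phi(\theta_lt)$ is favorable. By Claim 2, the derivative is nonnegative whenever all $\theta_l\ge1$. So the integral is smallest at $(1,\dots,1)$, and $V<v$.

For sharpness, let $\rho\uparrow\zeta$ in Theorem 2, with a pattern that contains a fall. At $\rho=\zeta$, Claim 2 gives $L(\theta)>0$ for each $\theta>1$. Hence $\theta_0\to1$. Taking $\varepsilon$ and $\delta$ small, (A.8) shows that the optimal value tends to $v$.

(ii) Clearly $v<\zeta$. Let $M$ be the maximum of $N$ independent standard normals. By (2), $E[M\mid M<\zeta]\le0$. Given $M<\zeta$, the variable $(\Phi(M)/\Phi(\zeta))^N$ is uniform. Jensen's inequality for the concave function $\log\Phi$ then gives
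$$\log\tfrac12\ge E[\log\Phi(M)\mid M<\zeta]=\log\Phi(\zeta)-1/N ,$$
which is the stated bound.

Next let $h=2\phi(0)=\sqrt{2/\pi}$. Concavity gives $2\Phi(t)\le e^{ht}$. By dominated convergence, for each $a>0$,
$$N^22^{N-1}\int_y^{a/N}t\,\Phi^{N-1}\phi\,dt\ \longrightarrow\ \phi(0)\int_{-\infty}^axe^{hx}\,dx .$$
The limit has the sign of $a-1/h$. Hence $N\zeta\to1/h$. ∎

## Proof of Proposition 2

If $\tau_1<\tau^L$, replace test 1 by $\tau^L$. The gain is positive by (A.2) with $a=r_1$ and (A.7).

For the upper bound, note that $\frac{d}{ds}E(sZ-t)^+=\phi(t/s)$. Hence
$$\tau>\tau'\ \text{ implies }\ g_\tau(t)-g_{\tau'}(t)<g_\tau(0)-g_{\tau'}(0)\quad\text{for all }t\ne0. \tag{A.10}$$
If $\tau_j>\tau^U$, it follows that $g_{\tau_j}(t)<g_{\tau^U}(t)$ for all $t\neq0$. The variable $Y_j$ has a positive density on $(y,r_N)$, where $g_{\tau_j}>0$. By (A.9), switching to $\tau^U$ is a strict improvement.

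Finally, suppose tests $i\ne j$ share an interior fidelity. As a function of the fidelity $\tau$ used in position $j$,
$$V=\text{const}+\int_{-\infty}^{r(\tau)}H_j(t)\,\bar\Phi(\theta(\tau)t)\,dt ,$$
and $r(\tau)$ is differentiable by the implicit function theorem. At $\tau_j$, the two directional derivatives of $V$ are nonpositive. Their sum is
$$|r'(\tau_j)|\,\bar\Phi(\theta_jr_j)\,[H_j(r_j)-H_j(r_j-)].$$
The jump in brackets is positive because $r_i=r_j$, so $r'(\tau_j)=0$. The derivative of $V$ is then $-\theta'(\tau_j)J_{H_j,r_j}(\theta_j)$, which is positive by (A.7). This contradicts optimality. ∎

## Proof of Proposition 3

Choose $x\in(y,r^*)$ with $x-y=N\max_\tau g_\tau(x)$, and let $\tau$ attain the maximum. Since $E(\kappa_k-x)^+=g_{\tau_k}(x)^+$, every plan has
$$V\le x+\sum_kE(\kappa_k-x)^+\le y+2(x-y).$$
For the constant plan $\tau$, let $p$ be the probability that some $\kappa_k$ exceeds $x$. Bounding the maximum in (1) from below by the first such $\kappa_k$ gives
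$$V-y\ge p(x-y)+(1-p)Ng_\tau(x)=x-y .$$
This proves the inequality.

For tightness, let $y>0$, fix $N$, and let $K\to\infty$. The coarse test has $\theta=K/y$ and cost $\sigma\ell/K$, where $\ell=E(Z/\theta-y)^+\to0$. The fine test has $\theta=1$ and reservation price $y+N\ell$. Both constant plans have $V-y\le N\ell$.

Now use $k$ fine tests and $N-k$ coarse ones. Let $X$ and $X'$ be the largest values of $(\kappa-y)^+$ in the fine and coarse groups, respectively. Each coarse $\kappa$ exceeds $y$ with probability $\bar\Phi(K)\to0$. Therefore
$$EX\ge N\ell\,(1-\Phi(y)^k-o(1)),\qquad EX'=(N-k)\,\ell\,(1-o(1)),$$
and $E\min\{X,X'\}\le N\ell\Pr(X'>0)=o(\ell)$. Since $V-y=E\max\{X,X'\}$, the limiting ratio is at least $2-\Phi(y)^k-k/N$. Take $k=\lceil\sqrt N\rceil$ and let $N\to\infty$. ∎

## Proof of Theorem 3

By induction, $V_n$ is convex, nondecreasing and 1-Lipschitz. Let $D_n$ be its right derivative. The value of testing with fidelity $\tau$ is
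$$Q_{n,\tau}(y)=V_{n-1}(y)+\int_y^\infty D_{n-1}(t)\,\bar\Phi(\theta t)\,dt-w(\tau)/\sigma. \tag{A.11}$$
Suppose $V_{n-1}(t)=t$ for $t\ge r^*$. For $y\ge r^*$, it follows that $Q_{n,\tau}(y)=y+g_\tau(y)\le y$. For $y<r^*$, we have $Q_{n,\tau^L}(y)\ge y+g_{\tau^L}(y)>y$. This proves the stopping rule by induction.

(i) Take $y<r^*$ at which $V_n$ and $V_{n-1}$ are differentiable. The function $Q_{n,\tau_n(y)}$ lies below $V_n$ and touches it at $y$. Their derivatives therefore agree there, which gives
$$D_n(y)=D_{n-1}(y)\,\Phi(\theta_n(y)\,y).$$
This holds almost everywhere below $r^*$, and $D_0=1$. Integrating from $y$ to $r^*$ gives the formula. In particular, $0<D_n<D_{n-1}$ almost everywhere below $r^*$, while $D_n=1$ above $r^*$.

(ii) By (A.11), the advantage of a finer test $\theta$ over a coarser test $\theta'$ is
$$\Delta_n(y)=\int_y^\infty D_{n-1}(t)\,[\Phi(\theta't)-\Phi(\theta t)]\,dt-\text{const}.$$
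The bracket has the sign of $t$. So $\Delta_n$ is strictly increasing on $y\le0$ and strictly decreasing on $y\ge0$. These strict comparisons order every selection of maximizers as stated.

(iii) Raising $n$ strictly lowers $D_{n-1}$ on $(y,r^*)$ and leaves it unchanged above $r^*$. This lowers $\Delta_n(y)$ if $y\ge0$, and raises it if $r^*\le0$.

(iv) Let $H(t)=1_{\{t\ge y\}}D_{n-1}(t)$. By (i), $H$ is favorable with $n$ in place of $N$. Equation (A.11) can be written as
$$Q_{n,\tau}(y)=V_{n-1}(y)+\int_{-\infty}^{r^*}H(t)\,\bar\Phi(\theta t)\,dt+g_\tau(r^*).$$
The last term is nonpositive, and it is zero at $\tau^L$. The middle term has derivative $-J_{H,r^*}(\theta)$ in $\theta$, which is negative for $\theta>1$ by Claim 2. So every test coarser than $\tau^L$ is strictly worse than $\tau^L$. ∎

## Proof of Proposition 4

If $\tau^L>\tau^U$, then (A.10) at $t=r^*$ gives $g_{\tau^U}(r^*)>g_{\tau^L}(r^*)=0$. This means $r(\tau^U)>r^*$, which is impossible.

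Now suppose that $\tau^L=\tau^U$ is interior and $w$ is differentiable. This fidelity maximizes both $g_\tau(r^*)$ and $g_\tau(0)$, so
$$\phi(\theta r^*)\,(1/\theta)'=w'/\sigma=\phi(0)\,(1/\theta)' .$$
Since $(1/\theta)'>0$, this forces $r^*=0$. ∎
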